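\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\oo}{\mathfrak o}
\newcommand{\mm}{\mathfrak m}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\numberwithin{equation}{section}

\begin{document}
\title{\bfseries\sffamily Non-Archimedean Electrostatics at Negative Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partition function of $N$ logarithmically interacting particles in the ring of integers of a non-archimedean local field converges for inverse temperatures $\beta>-2/N$. We find the large $N$ phase diagram for $\beta=-2\gamma/N$, $0\le\gamma<1$. For every size $q$ of the residue field there is an infinite sequence of phase transitions $c_1<c_2<\cdots\to1$, and there are no others in this range. Between $c_k$ and $c_{k+1}$ the density of particles peaks on one of the $q^k$ balls of radius $q^{-k}$. All the transitions are of first order, except for the first two when $q=2$. Each phase contains a temperature at which we find the free energy and the density in closed form. These formulas come from a sharp logarithmic Hardy--Littlewood--Sobolev inequality on the field, which we prove together with its cases of equality. We also find the exponential rate of the microcanonical volumes at energies of order $N^2$ above the typical one. This rate is not concave, it is asymptotically linear plus a non-constant periodic function, and for $q\ge3$ it has infinitely many points of non-differentiability.
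\end{abstract}

{\bf MSC2020:} 82B26, 82B23, 11S40, 60F10, 26D15

\section{Introduction}

This paper is about how a $p$-adic plasma collapses.

Sinclair \cite{S} studied $N$ like charges in the ring of integers $\oo$ of a non-archimedean field, a pair at distance $r$ having energy $-\log r$. His partition function remains finite slightly past infinite temperature, down to $\beta=-2/N$. At negative temperature like charges cluster, and the divergence at $-2/N$ comes from all of them gathering at one point. At $\beta=0$ they are uniformly distributed. How does the system get from one state to the other? A point of $\oo$ is an infinite string of digits, so we may put it this way: at which temperature does the plasma choose the $k$th digit of the point on which it will collapse?

We show that each digit is chosen at a phase transition of its own. Write $\beta=-2\gamma/N$ with $0\le\gamma<1$, let $N\to\infty$, and let $q$ be the size of the residue field. The free energy is analytic in $\gamma$ except at a sequence of points $c_k$, at each of which the number of equilibrium states is multiplied by $q$ (Theorem~\ref{cascade}). These points satisfy
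\[
1-\frac{q^{1-k}}{q+1}<c_k<1-\frac{q^{-k}}{q+1},\qquad 1-c_k\sim\frac{q-1}{(q+1)\log q}\,q^{-k},
\]
and at the rational numbers which separate them the limiting model can be solved exactly. One consequence is that complex zeros of the partition function, which is the Igusa zeta function of the Vandermonde determinant, come within $o(1/N)$ of each point $-2c_k/N$.

Why should there be solvable temperatures? The first transition is that of the $q$-state Curie--Weiss--Potts model, whose states are the cosets of the maximal ideal. In the same units, collapse turns out to happen exactly at the critical coupling of the $(q+1)$-state model, whose states are the points of the projective line over the residue field. This coincidence yields a sharp inequality between energy and entropy (Theorem~\ref{hls}), with one extremal for each ball in the field. The exact solutions are restrictions of these extremals to $\oo$.

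Negative temperatures also bear on the volume of an energy surface, which \cite{S} relates to the partition function by a Mellin transform. That volume is the probability that the Vandermonde determinant of $N$ random elements of $\oo$ has a prescribed valuation. Theorems~\ref{micro} and~\ref{limit} describe its exponential rate when the valuation is a fixed multiple, greater than one, of the typical valuation.

Webster \cite{W1,W2} gave formulas and domains of convergence for these partition functions at fixed $N$, both in $\oo$ and in the projective line. Z\'u\~niga-Galindo, Zambrano-Luna and Le\'on-Cardenal \cite{ZZL} interpret poles of such functions as phase transitions. The transitions found here lie inside the domain of convergence and appear only as $N\to\infty$. A mean-field limit for the minimal energy of $p$-adic Coulomb gases is in \cite{TZ}.

The archimedean counterpart of our problem is Onsager's vortex gas \cite{O}, whose mean-field theory is developed in \cite{CLMP,K,ES}. Berman \cite{B} proves the canonical variational principle in a generality that includes our model. What we add is the solution of the variational problem. For vortices in a disc there is no transition before collapse \cite{CLMP}. The closest result we know is that of Benedetto, Caglioti and Nolasco \cite{BCN}, who join discs together to build planar domains with arbitrarily many first-order microcanonical transitions. Here a single ball has infinitely many transitions.

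The archimedean version of Theorem~\ref{hls} is due to Carlen and Loss \cite{CL} and Beckner \cite{Be}. We have not found the non-archimedean version in the literature. We take the facts about the Potts model from \cite{EW}; its microcanonical ensemble is analyzed in \cite{CET}. The link between non-concave entropy and inequivalence of ensembles is explained in \cite{EHT}.

Sections 2--6 solve the limiting variational problems, and Section 7 connects them to $N$ particles.

\section{Energy and Entropy}

\subsection{Notation}

Let $\K$ be a non-archimedean local field with ring of integers $\oo$, maximal ideal $\mm=\pi\oo$ and $|\pi|=1/q$, where $q=\#(\oo/\mm)$. Haar measure $\mu$ is normalized by $\mu(\oo)=1$. A ball $\zeta+\pi^k\oo$ has {\em level} $k$, and the $q$ balls of level $k+1$ inside it are its {\em children}. As in \cite{S}, for $\bs\alpha\in\oo^N$ we put
\[
E(\bs\alpha)=-\sum_{m<n}\log|\alpha_n-\alpha_m|,\qquad
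Z(N,\oo,\beta)=\int_{\oo^N}e^{-\beta E}\,d\mu^N,\qquad
\Omega_N(E_*)=\{\bs\alpha:E(\bs\alpha)=E_*\}.
\]
Let $b_2=2$ and $b_Q=\frac{2(Q-1)}{Q-2}\log(Q-1)$ for $Q\ge3$. We use throughout the constants
\[
L=\log q,\qquad\lambda=1-\frac1q,\qquad b=b_{q+1}=\frac{2L}{\lambda},\qquad
\eps_0=\frac L{q-1},\qquad\eps_*=-\frac{qL}{q^2-1}.
\]
Note that $L+\eps_0=b/2$, and that
\begin{equation}\label{bq}
b/2<b_q\le q,\qquad\text{with $b_q=q$ only if $q=2$.}
\end{equation}
This is clear for $q=2$. For $q\ge3$ the first inequality follows from $q<(q-1)^2$, and the second from $2\log t<t-1/t$ at $t=q-1$.

\subsection{Two Variational Problems}

The energy and the entropy of a probability measure $d\nu=f\,d\mu$ on $\K$ are
\[
I(\nu)=-\iint\log|\alpha-\alpha'|\,d\nu(\alpha)\,d\nu(\alpha'),\qquad H(\nu)=\int f\log f\,d\mu .
\]
We set $H=\infty$ if there is no density, and write $H(\nu|\nu')$ for relative entropy. Let $\M$ be the compact space of probability measures on $\oo$. On $\M$ the entropy is non-negative, convex and lower semicontinuous. The energy and the potential $U(\alpha)=-\int\log|\alpha-\alpha'|\,d\nu(\alpha')$ of $\nu\in\M$ are sums over balls:
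\begin{equation}\label{balls}
I(\nu)=L\sum_{B\subsetneq\oo}\nu(B)^2,\qquad U(\alpha)=L\sum_{\alpha\in B\subsetneq\oo}\nu(B).
\end{equation}
In particular $I$ is a positive definite quadratic form. The {\em depth} of $\nu\in\M$ is the least $k\ge0$, if there is one, such that $f$ is constant on each ball of level $k$.

For $0\le\gamma<1$ and $\eps\ge\eps_0$ define
\[
P(\gamma)=\sup\{\gamma I(\nu)-H(\nu)\},\qquad S(\eps)=\sup\{-H(\nu):I(\nu)=\eps\},
\]
both over $\nu\in\M$ of finite entropy. A measure attaining $P(\gamma)$ is an {\em equilibrium at $\gamma$}. A measure attaining $S(I(\nu))$ is {\em optimal}. Every equilibrium is optimal.

The potential of $\mu$ is the constant $\eps_0$. Hence $\nu^\theta:=\mu+\theta(\nu-\mu)$ satisfies
\begin{equation}\label{mix}
I(\nu^\theta)=\eps_0+\theta^2(I(\nu)-\eps_0),
\end{equation}
while $H(\nu^\theta)\le\theta H(\nu)$ for $0\le\theta\le1$. So if $\nu\ne\mu$ is optimal, no $\nu'$ has $I(\nu')\ge I(\nu)$ and $H(\nu')\le H(\nu)$ with one inequality strict.

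\subsection{Decomposition over Cosets of $\mm$}

For a probability vector $p$ with $Q$ entries, let
\[
D(p)=\sum_ip_i\log(Qp_i),\qquad G_x(p)=\frac x2\Big(\sum_ip_i^2-\frac1Q\Big)-D(p).
\]
The following is contained in \cite[Theorem 2.1]{EW} for $Q\ge3$. For $Q=2$ it follows from the Taylor series of $D$.

\begin{lemma}\label{potts}
If $x\le b_Q$ then $G_x\le0$, and if $x>b_Q$ then $G_x$ takes positive values. The zeros of $G_{b_Q}$ are the uniform vector and the permutations of $\big(\frac{Q-1}Q,\frac1{Q(Q-1)},\dots,\frac1{Q(Q-1)}\big)$.
\end{lemma}

For a ball $B=\zeta+\pi^k\oo$, let $\nu_B\in\M$ be $\nu$ conditioned on $B$ and pulled back by $\alpha\mapsto\zeta+\pi^k\alpha$. Balls of mass zero are omitted from all sums. If $\nu\in\M$ gives the children of $\oo$ masses $p_i$ and conditional measures $\nu_i$, then $I(\nu)=\sum p_i^2(L+I(\nu_i))$ and $H(\nu)=D(p)+\sum p_iH(\nu_i)$. Therefore
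\begin{equation}\label{cosets}
\gamma(I(\nu)-\eps_0)-H(\nu)=G_{b\gamma}(p)+\sum_ip_i\big[\gamma p_i(I(\nu_i)-\eps_0)-H(\nu_i)\big].
\end{equation}

\begin{lemma}\label{haar}
Let $c_1=b_q/b$. Then $c_1(I(\nu)-\eps_0)\le H(\nu)$ for all $\nu\in\M$. Haar measure is the only equilibrium for $\gamma<c_1$, and is not an equilibrium for $\gamma>c_1$.
\end{lemma}
\begin{proof}
For measures of finite depth the inequality follows from \eqref{cosets} and Lemma~\ref{potts} by induction on the depth. In general, average $f$ over the balls of level $k$. This does not increase $H$, and it preserves the terms of level at most $k$ in \eqref{balls}. Now let $k\to\infty$. For $\gamma<c_1$ we get $\gamma(I-\eps_0)-H\le-(1-\gamma/c_1)H$. For $\gamma>c_1$, take every $\nu_i=\mu$ and $G_{b\gamma}(p)>0$ in \eqref{cosets}.
\end{proof}

\section{A Sharp Inequality}

\subsection{The Inequality and its Extremals}

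To a ball $B\subset\K$ with center $\zeta$ and radius $r=\mu(B)$ we attach the probability measure
\[
d\omega_B(\alpha)=\frac q{q+1}\,\frac{r}{\max(r,|\alpha-\zeta|)^2}\,d\mu(\alpha).
\]
Thus $\omega_\oo$ is the $PGL_2(\oo)$-invariant measure on the projective line used in \cite{W2}. Put $\ell(\nu)=\int\log^+|\alpha|\,d\nu$.

\begin{thm}\label{hls}
Let $\nu$ be a probability measure on $\K$ with a density $f$ such that $f\log f$ is integrable and $\ell(\nu)<\infty$. Then
\[
I(\nu)-H(\nu)\le C_q:=\log\Big(1+\frac1q\Big)+\frac{q\log q}{q^2-1},
\]
with equality if and only if $\nu=\omega_B$ for some ball $B$. If $B$ has level $k$ then $I(\omega_B)=\eps_*+kL$. Along any sequence of measures as above with $I-H\to C_q$, the distance from $I$ to $\eps_*+L\Z$ tends to zero.
\end{thm}
\begin{proof}
The balls of mass greater than $1/2$ are nested, and since $\nu$ has a density there is a smallest one. The map $\alpha\mapsto\zeta+\pi^k\alpha$ adds $kL$ to both $I$ and $H$, so we may assume this ball is $\oo$. Then $\K\setminus\oo$ and the $q$ children of $\oo$ have masses $p_0,\dots,p_q\le1/2$. Each of these $q+1$ pieces has mass $1/(q+1)$ under $\omega_\oo$.

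The spherical distance $|\alpha-\alpha'|/(\max(1,|\alpha|)\max(1,|\alpha'|))$ is $1$ between points of different pieces. Inversion maps $\K\setminus\oo$ onto $\mm\setminus\{0\}$, taking spherical distance to ordinary distance and $|\alpha|^{-2}d\mu$ to $d\mu$. Let $\nu_i\in\M$ be the rescaled conditional measures on the pieces, after inversion when $i=0$. Then
\begin{align}
I(\nu)+2\ell(\nu)&=\frac b2\sum_ip_i^2+\sum_ip_i^2(I(\nu_i)-\eps_0),\label{P1}\\
H(\nu)+2\ell(\nu)+\log(1+1/q)&=H(\nu|\omega_\oo)=D(p)+\sum_ip_iH(\nu_i).\label{P2}
\end{align}
Subtract, and use $b/(2q+2)=-\eps_*$, $p_i\le1/2$ and Lemma~\ref{haar}:
\begin{equation}\label{deficit}
C_q-I(\nu)+H(\nu)\ge-G_b(p)+\Big(1-\frac1{2c_1}\Big)\sum_ip_iH(\nu_i).
\end{equation}
Here $p$ has $q+1$ entries and $b=b_{q+1}$, so $-G_b(p)\ge0$. The non-uniform zeros of $G_b$ have an entry $q/(q+1)>1/2$, and so are excluded. Also $c_1>1/2$ by \eqref{bq}. This proves the inequality, and equality forces $\nu=\omega_\oo$. Conversely \eqref{P1} and \eqref{P2} give equality for $\omega_\oo$. Since $\ell(\omega_\oo)=-\eps_*$, they also give $I(\omega_\oo)=\eps_*$.

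Suppose the left side of \eqref{deficit} tends to zero along a sequence, normalized as above. By compactness $p$ tends to the uniform vector, and $\sum p_iH(\nu_i)\to0$. Hence $H(\nu|\omega_\oo)\to0$. As $\log^+|\alpha|$ has an exponential moment under $\omega_\oo$, the Gibbs variational inequality gives
\[
\tau(\ell(\nu)-\ell(\omega_\oo))\le H(\nu|\omega_\oo)+O(\tau^2)
\]
for small $\tau$ of either sign. So $\ell(\nu)\to\ell(\omega_\oo)$, and \eqref{P1} shows that $I(\nu)\to\eps_*$.
\end{proof}

The excluded zeros of $G_b$ have a meaning. They are the masses given to the $q+1$ pieces by $\omega_B$, as $B$ runs over the parent and the children of $\oo$. The coexisting phases of the critical $(q+1)$-state Potts model thus correspond to a vertex of the Bruhat--Tits tree and its neighbors.

\begin{lemma}\label{compact}
Let $I_k$ be the part of the sum \eqref{balls} for $I$ over levels $1,\dots,k$. On each set $\{\nu\in\M:H(\nu)\le M\}$ we have $I_k\to I$ uniformly, and so $I$ is continuous there.
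\end{lemma}
\begin{proof}
A ball $B$ of level $k$ satisfies
\begin{equation}\label{smallmass}
\nu(B)\le(H(\nu)+\log2)/(kL).
\end{equation}
Summing over these balls, $I-I_k=\sum\nu(B)^2I(\nu_B)$, and $\sum\nu(B)I(\nu_B)\le\sum\nu(B)(C_q+H(\nu_B))\le C_q+H(\nu)$.
\end{proof}

Since $\gamma I-H\le C_q-(1-\gamma)H$, it follows that $P(\gamma)$ and $S(\eps)$ are attained. Moreover, if $\gamma'\to\gamma<1$, then limit points of equilibria at $\gamma'$ are equilibria at $\gamma$, and the energies converge. The function $P$ is convex, and the energy of an equilibrium is a subgradient. So limits taken from the right and from the left have energies $P'(\gamma+)$ and $P'(\gamma-)$.

\subsection{Solvable Temperatures}

For $k\ge0$ set
\[
u_k=\frac{q^{-k}}{q+1},\qquad\gamma_k=1-u_k,\qquad\eps_k=\frac{\eps_*+kL+b/2}{\gamma_k^2}-\frac b2 .
\]
This agrees with the earlier value of $\eps_0$. Note that $\eps_k-\eps_*-kL$ is positive and tends to zero.

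\begin{cor}\label{exact}
The equilibria at $\gamma_k$ are the $q^k$ measures $\omega_B(\,\cdot\,|\,\oo)$, where $B\subseteq\oo$ has level $k$. They have depth $k$ and energy $\eps_k$, and
\[
\gamma_kP(\gamma_k)=C_q+\gamma_k\log\gamma_k+u_k\log(qu_k)-\tfrac b2u_k^2 .
\]
\end{cor}
\begin{proof}
Let $\rho$ have density $q|\alpha|^{-2}$ on $\K\setminus\oo$. Then $\ell(\rho)=b/2$, $I(\rho)=-b/2$ and $H(\rho)=L-b$. Given $\nu\in\M$, the measure $\tilde\nu=\gamma_k\nu+u_k\rho$ has $I(\tilde\nu)=\gamma_k^2I(\nu)-\frac b2(1-\gamma_k^2)$, and
\[
I(\tilde\nu)-H(\tilde\nu)=\gamma_k\big(\gamma_kI(\nu)-H(\nu)\big)+\tfrac b2u_k^2-\gamma_k\log\gamma_k-u_k\log(qu_k).
\]
Apply Theorem~\ref{hls}. We have $\omega_B(\oo)=\gamma_k$ exactly when $B\subseteq\oo$ has level $k$, and then $\omega_B$ agrees with $u_k\rho$ outside $\oo$.
\end{proof}

In particular $\mu$ is the only equilibrium at $\gamma_0$. If $q\ge3$ there are others at $c_1$, by Lemma~\ref{potts}, and if $q=2$ then $c_1=1/(2\log2)>2/3$. In both cases
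\begin{equation}\label{g0}
q/(q+1)=\gamma_0<c_1 .
\end{equation}

\section{The Shape of Optimal Measures}

In this section $d\nu=f\,d\mu$ is optimal, with energy $\eps>\eps_0$ and potential $U$.

\subsection{The Mean-Field Equation}

\begin{lemma}\label{EL}
The potential $U$ is continuous, and there is a unique $\gamma>0$, the {\em multiplier} of $\nu$, such that $f=e^{2\gamma U}/\int e^{2\gamma U}d\mu$. An equilibrium at $\gamma$ has multiplier $\gamma$.
\end{lemma}
\begin{proof}
For $h\ge0$ we have $fh\le2f\log^+f+he^{h/2}$. Taking $h=-\log|\alpha-\alpha'|$ shows that small balls about $\alpha$ contribute uniformly little to $U(\alpha)$. So $U$ is continuous. Also $\int U\,d\mu=\eps_0<\eps=\int U\,d\nu$.

Suppose $\eps=\max U$. Then $U=\eps$ almost everywhere for $\nu$, and $\nu$ vanishes on some ball. Let $\mu'$ be the uniform probability measure on that ball. Choose a bounded $g$ with $\int g\,d\nu=0$, scaled so that $I(g\nu)>2\eps$, and with its sign chosen so that $\int g\log f\,d\nu\le0$. For small $\tau>0$, the measure $(1-\tau)(1+\sqrt\tau g)\nu+\tau\mu'$ has energy at least $(1-\tau)^2(\eps+\tau I(g\nu))>\eps$ and entropy at most $H(\nu)+\tau\log\tau+O(\tau)$. This contradicts optimality.

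Thus $\eps_0<\eps<\max U$. For some $\gamma>0$, the probability measure $\nu'$ proportional to $e^{2\gamma U}\mu$ therefore has $\int U\,d\nu'=\eps$. Positive definiteness gives
\[
I(\nu')\ge I(\nu)+2\int U\,d(\nu'-\nu)=\eps,
\]
while $H(\nu)-H(\nu')=H(\nu|\nu')$. Hence $\nu=\nu'$, and $\gamma$ is unique because $U$ is not constant. The same tangent inequality shows that an equilibrium at $\gamma$ maximizes $2\gamma\int U\,d\nu'-H(\nu')$ over all $\nu'$, which gives the last claim.
\end{proof}

\begin{lemma}\label{perturb}
Let $\eta$ be a signed measure with bounded density and total mass zero, carried by a set on which $f$ is constant. Then $(\gamma I-H)(\nu+\tau\eta)\le(\gamma I-H)(\nu)+O(\tau^4)$ as $\tau\to0$.
\end{lemma}
\begin{proof}
The function $\Lambda(\tau,\theta)=(\gamma I-H)((\nu+\tau\eta)^\theta)$ is smooth near $(0,1)$. Lemma~\ref{EL} gives $\partial_\theta\Lambda(0,1)=0$. Both $f$ and $U$ are constant where $\eta$ lives, so $\partial_\tau\Lambda(0,\theta)=0$ for all $\theta$, and $I(\nu+\tau\eta)=\eps+O(\tau^2)$. In particular $\partial_\theta\Lambda(\tau,1)=O(\tau^2)$. By \eqref{mix}, some $\theta=1-O(\tau^2)$ restores the energy to $\eps$. Optimality then gives $\Lambda(0,1)\ge\Lambda(\tau,\theta)=\Lambda(\tau,1)+O(\tau^4)$.
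\end{proof}

\subsection{Radial Symmetry}

We call $x(B)=b\gamma\nu(B)$ the {\em weight} of a ball. Put $\phi(y)=y-\log y$. This function decreases on $(0,1]$ and increases on $[1,\infty)$.

\begin{thm}\label{shape}
The measure $\nu$ has finite depth $k\ge1$. There are balls $A_0\subset\dots\subset A_k=\oo$, each a child of the next, such that $f$ is constant on $A_0$ and on each $A_{n+1}\setminus A_n$, and does not increase outwards. Let $X_n=x(A_n)$, and let $Y_n$ be the weight of each other child of $A_{n+1}$. Then $Y_0<1<X_0$, $Y_n\le1$, $X_k=b\gamma$, and
\begin{equation}\label{rec}
\phi(X_0)=\phi(Y_0),\qquad X_{n+1}=X_n+(q-1)Y_n,\qquad\phi(Y_n)=\phi(Y_{n-1})+\lambda X_n-L .
\end{equation}
\end{thm}
\begin{proof}
Fix a ball $A\subseteq\oo$, and on $A$ put $F=b\gamma\mu(A)f/q$, so that the mean of $F$ on a child is the weight of that child. By Lemma~\ref{EL} and \eqref{balls} there is a constant $\sigma(A)$ with
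\begin{equation}\label{sigma}
\log F(\alpha)=-\sigma(A)+\lambda\sum_{\alpha\in C\subsetneq A}x(C),\qquad\alpha\in A.
\end{equation}
The last term is a combination of the means of $F$ on the balls $C$, with coefficients $\lambda,\lambda/q,\lambda/q^2,\dots$, which sum to $1$. Let $m_B$ and $M_B$ be the minimum and maximum of $F$ on a child $B$. Evaluating \eqref{sigma} where they are attained gives
\begin{equation}\label{maxp}
\phi(m_B)\le\sigma(A)\le\phi(M_B),
\end{equation}
and equality on either side forces $F$ to be constant on $B$. In particular $F$ is constant on $B$ if $M_B\le1$. Since $f$ is bounded, this applies to all small balls, and so $\nu$ has finite depth.

Let $B$ be a heaviest child of $A$, and let $B'=B+\zeta$ be another child. We use two-point rearrangement, as in \cite{BT}: for each $\alpha\in B$, put the larger of $f(\alpha)$ and $f(\alpha+\zeta)$ at $\alpha$ and the smaller at $\alpha+\zeta$. This preserves $H$. For each ball $C\subseteq B$ it preserves $\nu(C)+\nu(C+\zeta)$ and does not decrease $|\nu(C)-\nu(C+\zeta)|$. For $C=B$ the increase is strict unless $f(\alpha)\ge f(\alpha+\zeta)$ throughout $B$. By optimality $I$ cannot increase, so this inequality holds. Varying $\zeta$, we find $M_{B'}\le m_B$.

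Suppose $M_{B'}>1$. Then $\sigma(A)\le\phi(M_{B'})\le\phi(m_B)\le\sigma(A)$, so $F$ equals one constant $x>1$ on $B\cup B'$. Moving mass $\tau$ uniformly from $B'$ to $B$ raises $I$ by $b\tau^2$ and $H$ by $b\gamma\tau^2/x+O(\tau^4)$. This contradicts Lemma~\ref{perturb}. Hence $M_{B'}\le1$. So on every child other than $B$, the function $F$ is constant and equals the root in $(0,1]$ of $\phi=\sigma(A)$.

Following heaviest children down from $\oo$ now gives the balls $A_n$, with $\phi(Y_n)=\sigma(A_{n+1})$. The density is constant on $A_0$ but not on $A_1$. Hence $\phi(X_0)=\phi(Y_0)$ with $X_0>Y_0$. Finally, comparing \eqref{sigma} for $A$ and for a child $B$ gives
\begin{equation}\label{down}
\sigma(A)=\sigma(B)+\lambda x(B)-L,
\end{equation}
which is the last relation in \eqref{rec}.
\end{proof}

Since $f$ is maximal exactly on $A_0$, the measure $\nu$ has exactly $q^k$ translates.

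\begin{cor}\label{determined}
Two optimal measures with the same energy and the same multiplier are translates of each other.
\end{cor}
\begin{proof}
The function $2\gamma U-\log f$ is constant. Its integral against $\nu$, compared with \eqref{sigma} for $A=\oo$, gives
\begin{equation}\label{top}
2\gamma I(\nu)-H(\nu)=\sigma(\oo)+\log(b\gamma/q).
\end{equation}
So the two measures have the same $x(\oo)$ and $\sigma(\oo)$. For any ball $A$, the pair $x(A),\sigma(A)$ determines the weights of the children, and then \eqref{down} determines the pair for the heaviest child.
\end{proof}

\section{The Canonical Ensemble}

\begin{thm}\label{cascade}
There are numbers $c_k$, $k\ge1$, with $c_1=b_q/b_{q+1}$ and $\gamma_{k-1}<c_k<\gamma_k$, which have the following properties.
\begin{enumerate}
\item For $\gamma<c_1$ the only equilibrium is $\mu$, and $P(\gamma)=\gamma\eps_0$. For $c_k<\gamma<c_{k+1}$ the equilibria are the $q^k$ translates of one measure of depth $k$, and $P$ is real analytic on this interval.
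\item If $q\ge3$ or $k\ge3$, then $P'$ jumps at $c_k$, and there are exactly $q^{k-1}+q^k$ equilibria at $c_k$.
\item If $q=2$, then at $c_1$ and $c_2$ the derivative $P'$ is continuous and $P''$ jumps. Here $c_2=(2+y_*)/(4\log2)$, where $y_*\in(0,1)$ solves $y-\log y=2-\log2$.
\item As $k\to\infty$, we have $P'=\eps_*+kL+o(1)$ uniformly on $(c_k,c_{k+1})$, and
\[
1-c_k\sim\frac{q-1}{(q+1)\log q}\,q^{-k}.
\]
\end{enumerate}
\end{thm}

We first show that the depth increases with $\gamma$, and then that each depth carries only one branch of equilibria. The proof of the theorem follows these lemmas.

\subsection{Monotonicity of the Depth}

If we alter $\nu$ inside a ball $B$, keeping $\nu(B)$ fixed, the only part of $\gamma I-H$ that changes is $\nu(B)[\gamma\nu(B)I(\nu_B)-H(\nu_B)]$. So if $\nu$ is an equilibrium at $\gamma$, then $\nu_B$ is an equilibrium at $\gamma\nu(B)=x(B)/b$. By Lemma~\ref{haar}, the density of an equilibrium satisfies
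\begin{equation}\label{inherit}
x(B)<b_q\ \Longrightarrow\ f\text{ is constant on }B\ \Longrightarrow\ x(B)\le b_q .
\end{equation}
Put $W(x,\nu)=x\big[\frac xb(I(\nu)-\eps_0)-H(\nu)\big]$ and $\psi(y)=y^2/2-y\log y$. With $x_i=xp_i$, equation \eqref{cosets} reads
\begin{equation}\label{W}
W(x,\nu)=x\log\frac xq-\frac{x^2}{2q}+\sum_i\big[\psi(x_i)+W(x_i,\nu_i)\big].
\end{equation}
Note that $W(x,\mu)=0$ and that $\psi$ is strictly concave on $(0,1]$.

\begin{lemma}\label{mono}
If $\nu$ and $\nu'$ are equilibria at $\gamma<\gamma'$, of depths $k$ and $k'$, then $k\le k'$.
\end{lemma}
\begin{proof}
We use induction on $k$. If $k\ge1$ then $\gamma'>\gamma\ge c_1$, so $k'\ge1$. Let $z,z'$ be the weights of the heaviest child of $\oo$ for the two measures, and let $y,y'\le1$ be the weights of the other children. Suppose $z\ge z'$, so that $y<y'$. Exchange the two heaviest children, with their weights and conditional measures, and adjust the other children equally so as to keep the total weights $b\gamma$ and $b\gamma'$.

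If $z>z'$, the two adjusted weights lie strictly between $y$ and $y'$ and have sum $y+y'$. By \eqref{W} and concavity, the sum of the two values of $W$ increases, which is impossible. If $z=z'$, the exchange produces an equilibrium at $\gamma'$ with the same heaviest child as $\nu$. By \eqref{sigma} that child determines $\sigma(\oo)$, so $\phi(y)=\phi(y')$, which is also impossible.

Hence $z<z'$. The heaviest children carry equilibria at $z/b<z'/b$ of depths $k-1$ and $k'-1$, and the inductive hypothesis applies.
\end{proof}

\subsection{One Branch for Each Depth}

For $s>1$ let $Y_0(s)<1<X_0(s)$ be the roots of $\phi=s$, and put $X_1=X_0+(q-1)Y_0$. On the open set $J=\{s>1:X_1(s)>b/2\}$, the recursion \eqref{rec} defines analytic functions $X_n(s)$ and $Y_n(s)\in(0,1)$ for all $n$, because $\lambda X_n>L$ for $n\ge1$. An equilibrium of depth $k\ge1$ has $X_1\ge b_q>b/2$ by \eqref{inherit}. It therefore has a parameter $s\in J$ with $X_k(s)=b\gamma$, and $s$ determines it up to translation.

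Put $\xi_n=dX_n/ds$, $t_n=d\phi(Y_n)/ds$ and $a_n=(q-1)Y_n/(1-Y_n)$. Differentiating \eqref{rec} gives
\begin{equation}\label{lin}
t_0=1,\qquad\xi_0=\frac{X_0}{X_0-1},\qquad\xi_{n+1}=\xi_n-a_nt_n,\qquad t_{n+1}=t_n+\lambda\xi_{n+1}.
\end{equation}

\begin{lemma}\label{stable}
At the parameter of an equilibrium of depth $k\ge1$ we have $\xi_0,\dots,\xi_{k-1}>0$ and $\xi_k\ge0$.
\end{lemma}
\begin{proof}
Vary the weights $X_0,\dots,X_{k-1}$ freely, with $X_k$ fixed and $Y_n=(X_{n+1}-X_n)/(q-1)$. Iterating \eqref{W} shows that, up to a constant,
\[
W=\psi(X_0)+(q-1)\sum_{n=0}^{k-1}\psi(Y_n)+\sum_{n=1}^{k-1}\Big(\frac\lambda2X_n^2-LX_n\Big).
\]
At a maximum the Hessian is negative semidefinite. That is,
\[
\mathcal Q(\eta)=\sum_{n=0}^{k-1}\frac{(\eta_{n+1}-\eta_n)^2}{a_n}-\frac{\eta_0^2}{\xi_0}-\lambda\sum_{n=1}^{k-1}\eta_n^2\ge0\qquad\text{whenever }\eta_k=0.
\]
For $1\le m\le k$ take $\eta=(\xi_0,\dots,\xi_{m-1},0,\dots,0)$. Summation by parts and \eqref{lin} give $\mathcal Q(\eta)=\xi_{m-1}\xi_m/a_{m-1}$. So $\xi_{m-1}>0$ implies $\xi_m\ge0$. If $\xi_m=0$ and $m<k$, then $\eta$ minimizes $\mathcal Q$, although $\partial\mathcal Q/\partial\eta_m=-2\xi_{m-1}/a_{m-1}\ne0$. The lemma follows by induction on $m$.
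\end{proof}

\begin{lemma}\label{ray}
If $\xi_0,\dots,\xi_{k-1}>0$ and $\xi_k\ge0$ at some $s_0\in J$, where $k\ge1$, then $(s_0,\infty)\subseteq J$ and $\xi_0,\dots,\xi_k>0$ on $(s_0,\infty)$.
\end{lemma}
\begin{proof}
We claim that $\xi_m'>0$ at any point where $\xi_0,\dots,\xi_{m-1}>0$ and $\xi_m=0$. For $m=1$ the point need not lie in $J$. A function with positive derivative at each of its zeros is positive to the right of any point where it is non-negative. So the claim gives the lemma by induction on $m$, and the case $m=1$ shows that $(s_0,\infty)\subseteq J$.

Let $R_n=\xi_{n+1}'t_n-\xi_{n+1}t_n'$ and $R_{-1}=\xi_0'$. Since $a_n'=-a_nt_n/(1-Y_n)^2$, equation \eqref{lin} gives
\[
R_n=R_{n-1}+\frac{a_nt_n^3}{(1-Y_n)^2}.
\]
At the point in question, $t_n\ge1$ for $n<m$, and $\sum_{n<m}a_nt_n=\xi_0$. Write $v=1/(X_0-1)$ and $w=1/(1-Y_0)$, so that $\xi_0=1+v$, $\xi_0'=-v^2(1+v)$ and $a_0=(q-1)(w-1)$. Then
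\begin{equation}\label{key}
\xi_m't_{m-1}=R_{m-1}\ge\xi_0'+\xi_0+a_0(w^2-1)\ge(w-1)^2(w+1)-(v+1)^2(v-1).
\end{equation}
This is positive if $v\le1$. Suppose $v>1$, so that $h=X_0-1$ lies in $(0,1)$. On that interval,
\[
\frac d{dh}\,\phi\Big(1-\frac{3h}{3+2h}\Big)=\frac{27h}{27+27h-4h^3}>\frac h{1+h}=\frac d{dh}\,\phi(1+h).
\]
Integrating from $0$ shows that $1-Y_0<3h/(3+2h)$, which says that $w>v+2/3$. The right side of \eqref{key} therefore exceeds
\[
(v-\tfrac13)^2(v+\tfrac53)-(v+1)^2(v-1)=\tfrac{32}{27}.\qedhere
\]
\end{proof}

\begin{cor}\label{unique}
For given $\gamma$ and $k$ there is, up to translation, at most one equilibrium at $\gamma$ of depth $k$.
\end{cor}
\begin{proof}
This is trivial for $k=0$. Otherwise, two parameters $s<s'$ would have $X_k(s)<X_k(s')$ by Lemmas~\ref{stable} and~\ref{ray}.
\end{proof}

\subsection{The Phase Diagram}

\begin{proof}[Proof of Theorem~\ref{cascade}]
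{\em Part 1.} As $\gamma\to\gamma_k$, equilibria accumulate only at the measures of Corollary~\ref{exact}. These have depth $k$, and they give each ball of level $k$ weight at most $bq/(q+1)$, which is less than $b_q$ by \eqref{g0}. The measures of depth less than $k$ form a closed set. Together with \eqref{inherit}, this shows that all equilibria have depth exactly $k$ when $\gamma$ is near $\gamma_k$.

Let $c_k$ be the infimum of those $\gamma$ which have an equilibrium of depth at least $k$. This agrees with Lemma~\ref{haar} for $k=1$. By Lemma~\ref{mono} we have $\gamma_{k-1}<c_k<\gamma_k$, the depth is $k$ on $(c_k,c_{k+1})$, and the depth is $k-1$ or $k$ at $c_k$.

Corollary~\ref{unique} gives a single parameter $s(\gamma)$ for each $\gamma\in(c_k,c_{k+1})$. By Lemmas~\ref{stable} and~\ref{ray}, $\xi_k>0$ to the right of each of these parameters. Hence $s(\gamma)$ is strictly increasing, and $\xi_k(s(\gamma))>0$. So $s(\gamma)$, the solution of $X_k(s)=b\gamma$, is analytic, and so is $P$.

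{\em A computation for $q=2$.} Writing $X_0-Y_0=2\vartheta$, we have
\[
X_1=2\vartheta\coth\vartheta=2+\tfrac23\vartheta^2+\cdots,\qquad
s=\vartheta\coth\vartheta+\log\frac{\sinh\vartheta}\vartheta=1+\tfrac12\vartheta^2+\cdots.
\]
Thus $X_1>2$ and $J=(1,\infty)$. The following values are limits as $s\downarrow1$. We have $\xi_1=4/3$, $t_1=5/3$ and $\phi(Y_1)=\phi(2)$. So $Y_1=y_*$ and $X_2=2+y_*$. From $\phi(0.41)<\phi(2)<\phi(0.4)$ we get $2/3<a_1<7/10$, and hence $1/6<\xi_2<2/9$. Next,
\[
\phi(Y_2)=3+y_*/2-2\log2<1.82<\phi(1/6),
\]
so $a_2>1/5$. Since $t_2>5/3$, this gives $\xi_3<2/9-1/3<0$.

{\em Part 2.} Let $\nu^-$ and $\nu^+$ be limit points of equilibria as $\gamma\uparrow c_k$ and $\gamma\downarrow c_k$. The depth of $\nu^-$ is $k-1$. Suppose the depth of $\nu^+$ is also $k-1$. Then along the sequence defining $\nu^+$ the weights $Y_0<1<X_0$ have a common limit, so $s\to1$. It follows that $\nu^+$ has constant density on a ball of weight $q$. By \eqref{inherit} and \eqref{bq}, this forces $q=2$. Moreover, Lemmas~\ref{stable} and~\ref{ray} give $\xi_1,\dots,\xi_k>0$ on all of $(1,\infty)$, so $k\le2$ by the computation above.

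In all other cases $\nu^+$ has depth $k$. Its energy then differs from that of $\nu^-$, by Corollary~\ref{determined} if $k\ge2$, and because $\nu^-=\mu$ if $k=1$. So $P'$ jumps. Corollary~\ref{unique} gives the number of equilibria.

{\em Part 3.} Let $q=2$. By the computation and Lemma~\ref{ray}, $X_1$ and $X_2$ are strictly increasing on $(1,\infty)$. An equilibrium of depth $2$ therefore has $b\gamma>2+y_*$. An equilibrium of depth $1$ has $X_0\le2$ by \eqref{inherit}, so $s\le\phi(2)$ and $2<b\gamma\le2+y_*$. This identifies $c_2$. It also shows that only one depth occurs at each of $c_1$ and $c_2$, so $P'$ is continuous there.

The left side of \eqref{top} is $(\gamma P)'$, and $\sigma(\oo)=\phi(Y_{k-1})$. Hence
\[
(\gamma P)''=b\,t_{k-1}/\xi_k+1/\gamma\qquad\text{on }(c_k,c_{k+1}).
\]
At $c_1$ the one-sided limits of $(\gamma P)''$ are $2L$ and $5L$. At $c_2$ the ratio $t_{k-1}/\xi_k$ tends to $(2-y_*/(1-y_*))^{-1}<1$ from the left, and to a number greater than $7$ from the right. So $P''$ jumps at both points.

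{\em Part 4.} Expanding the formula in Corollary~\ref{exact} gives
\begin{equation}\label{expand}
P(\gamma_k)=C_q-u_k(1+\eps_*+kL)+o(u_k).
\end{equation}
As $P$ is increasing, $P(\gamma)\to C_q$ when $\gamma\to1$. An equilibrium has $I-H\ge P(\gamma)$, so by Theorem~\ref{hls} its energy is within $o(1)$ of $\eps_*+L\Z$. On $(c_k,c_{k+1})$ this energy is the continuous function $P'$, and it equals $\eps_k$ at $\gamma_k$. This proves the first assertion. Integrating it, we get
\[
P(\gamma_k)-P(\gamma_{k-1})=(u_{k-1}-u_k)(\eps_*+kL)-L(c_k-\gamma_{k-1})+o(u_k).
\]
Comparison with \eqref{expand} yields $L(1-c_k)=(q-1)u_k+o(u_k)$.
\end{proof}

\section{The Microcanonical Ensemble}

Theorem~\ref{shape} gives the form of the optimal measures at every energy $\eps>\eps_0$. Most of them are never seen in the canonical ensemble.

\begin{thm}\label{micro}
\begin{enumerate}
\item If $q\ge3$ or $k\ge3$, then on the interval $(P'(c_k-),P'(c_k+))$ the graph of $S$ lies strictly below its chord, and no equilibrium has its energy in this interval. The energies of equilibria form a set of density zero in $[\eps_0,\infty)$.
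\item For each real $\eps$ the limit $\Pi(\eps)=\lim_{n\to\infty}\big[S(\eps+nL)+\eps+nL\big]$ exists. The function $\Pi$ has period $\log q$, and it attains its maximum value $C_q$ exactly on $\eps_*+L\Z$.
\item If $q\ge3$ and $k\ge1$, then $S$ fails to be differentiable at some point of $(\eps_k,\eps_{k+1})$.
\end{enumerate}
\end{thm}
\begin{proof}
{\em Part 1.} We have $S(\eps)\le P(c_k)-c_k\eps$, with equality exactly at the energies of equilibria at $c_k$. By Theorem~\ref{cascade} these are the two endpoints of the interval. Convexity of $P$ excludes equilibria at other values of $\gamma$. The energies of all equilibria other than $\mu$ lie in the intervals $[P'(c_k+),P'(c_{k+1}-)]$, and these are within $o(1)$ of $\eps_*+kL$.

{\em Part 2.} Multiplication by $\pi$ adds $L$ to both $I$ and $H$. So the sequence is non-decreasing once it is defined, and by Theorem~\ref{hls} it is bounded by $C_q$. By the same theorem, its limit can equal $C_q$ only if $\eps\in\eps_*+L\Z$. Conversely, $S$ is decreasing and $\eps_k>\eps_*+kL$, so
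\[
S(\eps_*+kL)+\eps_*+kL\ge S(\eps_k)+\eps_k-o(1)\ge P(\gamma_k)-o(1)\to C_q .
\]

{\em Part 3.} Let $\nu$ be optimal, with energy $\eps>\eps_0$ and multiplier $\gamma$. By \eqref{mix} and Lemma~\ref{EL}, the measures $\nu^\theta$ with $\theta$ near $1$ give a smooth lower bound for $S$ which touches it at $\eps$ with slope $-\gamma$. Lemma~\ref{compact} shows that $S$ is upper semicontinuous, so $S$ is continuous on $(\eps_0,\infty)$. Moreover, wherever $S$ is differentiable all optimal measures have the same multiplier, and by Corollary~\ref{determined} they have the same depth.

The optimal measures at $\eps_k$ are the equilibria at $\gamma_k$, so they have depth $k$. Those at $\eps_{k+1}$ have depth $k+1$. If $S$ were differentiable in between, the depth would be a well-defined function on $[\eps_k,\eps_{k+1}]$. We show that it would be continuous, which is absurd.

Take optimal measures $\nu_n$ with energies tending to $\eps$. Along a subsequence they converge to an optimal $\nu$ of energy $\eps$. Their multipliers are bounded, since the lightest child of $\oo$ has weight at most $1$ and its mass has a positive limit. Their depths are then bounded, by $X_0>1$ and \eqref{smallmass}. So we may assume that the depth $j$ and the balls $A_0,\dots,A_j$ do not depend on $n$. The densities then converge uniformly, and the multipliers converge to the multiplier $\gamma$ of $\nu$.

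If $\nu$ had depth less than $j$, then $X_0$ and $Y_0$ would tend to $1$, and $\nu$ would have constant density on the ball $A_1$ of weight $q$. Multiply the masses of its children by $1+(q-1)\tau,1-\tau,\dots,1-\tau$, and let $p$ be the resulting proportions. The change in $\gamma I-H$ is
\[
\nu(A_1)\,G_q(p)=\tfrac16\nu(A_1)(q-1)(q-2)\tau^3+O(\tau^4).
\]
For $q\ge3$ this contradicts Lemma~\ref{perturb}. So $\nu$ has depth $j$.
\end{proof}

We do not determine how many singular points $S$ has in each interval, nor whether $S$ is differentiable when $q=2$.

\section{Systems of $N$ Particles}

\subsection{The Mean-Field Limit}

It remains to check that $P$ and $S$ describe the ensembles of \cite{S}. Let $\delta_N\in\M$ be the empirical measure of $\bs\alpha\in\oo^N$. The first part of the next theorem is a special case of the results of \cite{B}. We include it because its proof is a step towards the second part.

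\begin{thm}\label{limit}
\begin{enumerate}
\item For $0\le\gamma<1$ we have $\frac1N\log Z(N,\oo,-2\gamma/N)\to P(\gamma)$. In the canonical ensemble at $\beta=-2\gamma/N$, the distance from $\delta_N$ to the set of equilibria at $\gamma$ tends to zero in probability.
\item Suppose $E_N\in L\Z$ and $2E_N/N^2\to\eps>\eps_0$. Then $\frac1N\log\mu^N(\Omega_N(E_N))\to S(\eps)$. Under $\mu^N$ conditioned on $\Omega_N(E_N)$, the distance from $\delta_N$ to the set of optimal measures of energy $\eps$ tends to zero in probability.
\end{enumerate}
\end{thm}

By translation invariance, for $c_k<\gamma<c_{k+1}$ each of the $q^k$ equilibria is selected with limiting probability $q^{-k}$.

\begin{proof}
Let $M_\gamma=\int_\oo|\alpha|^{-\gamma}d\mu$, which is finite for $\gamma<1$. As for vortices \cite{CLMP,K}, the inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
Z(n,\oo,-2\gamma/n)\le\frac1n\sum_i\int_{\oo^n}\prod_{j\ne i}|\alpha_i-\alpha_j|^{-\gamma}\,d\mu^n\le M_\gamma^n .
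\end{equation}
Put $e_N=2E/N^2$. For a ball $B$ of level $k$, let $E_B$ be the energy of the particles in $B$ after rescaling $B$ to $\oo$. Then
\[
e_N=I_k(\delta_N)-kL/N+T_k,\qquad T_k=2N^{-2}\sum_BE_B\ge0 .
\]
Fix $\tau,\kappa>0$. Under $\mu^N$, the probability that some such $B$ holds more than $\kappa N$ particles is at most $q^k2^Nq^{-k\kappa N}$. Given occupation numbers which are all at most $\kappa N$, the conditional mean of $\exp(\sum_BE_B/(\kappa N))$ is at most $M_{1/2}^N$, by \eqref{amgm}. So
\[
\mu^N\{T_k>\tau\}\le q^k2^Nq^{-k\kappa N}+M_{1/2}^Ne^{-\tau N/(2\kappa)} .
\]
Taking $\kappa$ small and then $k$ large, we see that $\limsup_N\frac1N\log\mu^N\{T_k>\tau\}\to-\infty$ as $k\to\infty$. In other words, the $I_k(\delta_N)$ are exponentially good approximations of $e_N$.

By Sanov's theorem, $\delta_N$ satisfies a large deviation principle with good rate function $H$. The contraction principle remains valid for exponentially good approximations by continuous maps which converge uniformly on the level sets of the rate function \cite[Theorem 4.2.23]{DZ}. Lemma~\ref{compact} provides this convergence. So $(\delta_N,e_N)$ satisfies a large deviation principle with the good rate function equal to $H(\nu)$ at $(\nu,I(\nu))$ and infinite elsewhere.

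The Boltzmann factor is $e^{N\gamma e_N}$, and \eqref{amgm} at some $\gamma'\in(\gamma,1)$ is the moment condition in Varadhan's lemma \cite[Theorem 4.3.1]{DZ}. That lemma gives the limit in Part 1. Its upper bound, restricted to a closed set containing no equilibrium, gives the concentration. The large deviation principle also gives the upper bound in Part 2, and it gives the concentration there once we have a matching lower bound.

For the lower bound we set aside a few particles and use them to adjust the energy exactly. Let $m_1=\lfloor N^{2/3}\rfloor$, $m_2=\lfloor N^{2/5}\rfloor$, $m_3=2$, $m=m_1+m_2+m_3$, $n=N-m$ and $d=\lceil2\log_qN\rceil$. Let $\nu$ be optimal with energy $\eps$. For $\theta$ near $1$, the density $f_\theta$ of $\nu^\theta$ lies between two positive constants. Sample $\alpha_1,\dots,\alpha_n$ independently from $\nu^\theta$, and put
\[
V=E(\alpha_1,\dots,\alpha_n)-m\sum_{i\le n}\log|\alpha_i| .
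\]
Uniformly in $\theta$, this has mean $N^2I(\nu^\theta)/2+o(N^2)$ and variance $O(N^3)$. The mean is continuous in $\theta$, so by \eqref{mix} we can choose $\theta=\theta_N\to1$ to make it equal $E_N-2N^{8/5}$. Then with probability tending to $1$, no $\alpha_i$ lies in $\pi^d\oo$, and
\[
N^{8/5}\le E_N-V\le3N^{8/5},\qquad\sum_i\log f_\theta(\alpha_i)\le NH(\nu)+o(N).
\]
These configurations therefore have $\mu^n$-measure at least $e^{NS(\eps)-o(N)}$.

Fix one of them. If the other $m$ particles lie in $\pi^d\oo$, the total energy is $V$ plus their mutual energy. Choose $\zeta_1,\zeta_2,\zeta_3\in\pi^d\oo$ distinct modulo $\pi^{d+2}$, and $r_1,\dots,r_m\in\oo$ distinct modulo $\pi^d$. Split the particles into groups of sizes $m_1,m_2,m_3$. Given integers $j_i\ge0$, let the $l$th particle of group $i$ range over
\[
\zeta_i+\pi^{d+2+j_i}(r_l+\pi^d\oo).
\]
Their mutual energy is then $E^0+L\sum_ij_i\binom{m_i}2$, where $E^0=O(N^{4/3}\log N)$ is a fixed multiple of $L$. For large $N$, the number $(E_N-V-E^0)/L$ is a non-negative integer of size $O(N^{8/5})$. Successive division with remainder writes it as $\sum_ij_i\binom{m_i}2$, with
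\[
j_1=O(N^{4/15}),\qquad j_2=O(N^{8/15}),\qquad j_3=O(N^{4/5}).
\]
The total energy is now exactly $E_N$, and the allowed positions of the $m$ particles have measure $\prod_iq^{-m_i(2d+2+j_i)}=e^{-O(N^{14/15})}$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Zeros of the Partition Function}

The argument of Yang and Lee \cite{YL} turns each transition into zeros of the local zeta function.

\begin{cor}
Fix $k\ge1$ and $r>0$. For all sufficiently large $N$, the function $\beta\mapsto Z(N,\oo,\beta)$ has a complex zero within distance $r/N$ of $-2c_k/N$.
\end{cor}
\begin{proof}
Otherwise, for infinitely many $N$, the function $\gamma\mapsto Z(N,\oo,-2\gamma/N)$ has no zero in a fixed small disc about $c_k$. Its $N$th root, taken positive on the real axis, is holomorphic in that disc, and is bounded uniformly in $N$ by \eqref{amgm}. By Vitali's theorem and Theorem~\ref{limit}, $e^{P}$ extends holomorphically to the disc. This contradicts Theorem~\ref{cascade}.
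\end{proof}

\end{document}
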